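# Lagrangian Design of Variable-Rate Vector Quantizers: The Exact Price of Efficient Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An empirically optimal variable-rate vector quantizer performs nearly optimally on its source, but it is defined by a global minimization that Lloyd-type algorithms do not carry out. We determine how closely this minimum can be approached efficiently, for squared error in arbitrary dimension. The price is $4/e\approx1.4715$ bits per vector when rate is the average length of a binary prefix code, and $\log_2e\approx1.4427$ bits when rate is entropy. For every $\epsilon>0$, a randomized algorithm comes within this price plus $\epsilon$ of the optimum in time $n^{O(\log\log n)}$ times a polynomial in the input length, where $n$ is the number of training vectors. Coming within the price minus $\epsilon$ is NP-hard. The same constants govern design under a distortion constraint and, under the exponential time hypothesis, separate nearly exponential from doubly exponential learning time.

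**Index Terms**—Approximation algorithms, empirical design, hardness of approximation, Lagrangian performance, variable-rate quantization.

## I. INTRODUCTION

Designing a quantizer from training data raises two questions: whether a quantizer that is good for the data is good for the source, and whether such a quantizer can be found. For variable-rate quantization, Linder [1] answered the first. He proved that minimizing distortion plus $\lambda$ times rate over the training data is consistent, with excess cost $O(n^{-1/2})$ for independent data from a bounded source. These results concern a global minimizer. The generalized Lloyd algorithm of Chou, Lookabaugh, and Gray [2] enforces only necessary conditions for optimality.

The second question is well studied in neighboring settings. Scalar design problems can be solved by dynamic programming [3], [4]. Restricted versions of a related likelihood problem, with a given number of clusters, admit approximation algorithms [5]. Fixed-rate design, or $k$-means, is NP-hard to approximate within some constant factor [6], [7]. With $O(k\log(1/\delta))$ codevectors, however, one can come within a factor $1+\delta$ of the best $k$-point distortion [8], in time $n^{O(1/\delta)}d$ [9].

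The closest earlier work concerns minimum entropy set cover, introduced by Halperin and Karp [10]. There the permitted cells are subsets of explicitly listed sets, and there is no distortion. Cardinal, Fiorini, and Joret [11], building on [12], [13], showed that the greedy algorithm loses at most $\log_2e$ bits and that any smaller constant is NP-hard. Neither half of this result settles vector quantization. Codevectors range over a continuum, and every subset of the data is a permitted cell, at a cost determined by Euclidean geometry.

We find the exact threshold for variable-rate vector quantization. It is

$$
\gamma=\begin{cases}4/e&\text{if rate is the average length of a binary prefix code,}\\ \log_2e&\text{if rate is output entropy.}\end{cases}
$$

This is a loss in bits per vector, independent of the dimension, the rate, and the data. Thus the two definitions of rate, which are interchangeable in the statistical theory of [1], have different computational thresholds. To our knowledge, neither bound was previously known for either definition. The algorithms are slightly superpolynomial in general and are not proposed as practical methods. Their constants are optimal among all quasi-polynomial algorithms unless NP has randomized quasi-polynomial algorithms.

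Several ingredients are borrowed. The algorithms approximate centroids by sample averages [14] and use greedy selection with partial enumeration, as in budgeted coverage [15]. The lower bound starts from Feige's covering instances [12] and uses incidence vectors, as in [6], [7]. The new ingredients are a rank-based random search for a codevector, a schedule for spending the Kraft budget that yields $4/e$, and a Euclidean embedding of covering problems that is accurate to an arbitrarily small number of bits.

Section II fixes notation. Section III gives the algorithms, and Section IV proves the matching lower bounds. Section V treats test performance and distortion constraints. The covering instances are constructed in the Appendix.

## II. PRELIMINARIES

We write $\log$ for the base-two logarithm. A *codebook* $C$ is a finite list of pairs $(y,\ell)$, where $y\in\mathbb R^d$ is a codevector and $\ell\ge0$ is its codeword length. In the *prefix model* lengths are integers, and in the *entropy model* they are real. Put

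$$
K(C)=\sum_{(y,\ell)\in C}2^{-\ell},\qquad u_C(x)=\min_{(y,\ell)\in C}\big(\|x-y\|^2+\lambda\ell\big).
$$

The codebook is *admissible* if $K(C)\le1$. The minimum defining $u_C$ is the generalized nearest neighbor rule of [2]. For a distribution $\mu$ with bounded support, define

$$
\Delta_\lambda(\mu,C)=\int u_C\,d\mu,\qquad \Delta_\lambda^*(\mu)=\inf_{K(C)\le1}\Delta_\lambda(\mu,C).
$$

In the prefix model this is the optimal Lagrangian performance of [1]. In the entropy model it is the minimum of distortion plus $\lambda$ times output entropy [1, Sec. V]. The symbol $\gamma$ always denotes the constant of the model under discussion.

Let $\mu_n$ be the empirical distribution of $x_1,\dots,x_n$, where $n\ge4$ and repetitions are allowed. An optimal codebook for $\mu_n$ exists, with codevectors at the centroids of their cells. The *memorizing codebook* $\{(x_k,\lceil\log n\rceil):k\le n\}$ shows that

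$$
\Delta_\lambda^*(\mu_n)\le\lambda\lceil\log n\rceil. \tag{1}
$$

For a nonempty $A\subset\{1,\dots,n\}$, let $y_A$ be the centroid of $(x_k)_{k\in A}$, and let $V_A$ be the mean squared distance of these vectors from $y_A$. If $\hat y_s$ is the average of $s$ independent uniform draws from them, then

$$
\frac1{|A|}\sum_{k\in A}\|x_k-y\|^2=V_A+\|y-y_A\|^2,\qquad \mathbb E\|\hat y_s-y_A\|^2=\frac{V_A}{s}. \tag{2}
$$

Inputs to algorithms are rational. Constants in $O(\cdot)$ and degrees of polynomials may depend on the fixed accuracy $\epsilon$.

## III. EFFICIENT LAGRANGIAN DESIGN

*Theorem 1 (Achievability):* Fix $\epsilon>0$ and either model. There is a randomized algorithm that, given $x_1,\dots,x_n\in\mathbb R^d$ and $\lambda>0$, returns an admissible codebook $C$ which, with probability at least $0.9$, satisfies

$$
\Delta_\lambda(\mu_n,C)\le\Delta^*_\lambda(\mu_n)+\lambda(\gamma+\epsilon).
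$$

Its running time is a polynomial in the input length times $(\log n)^{O(V)}$, where

$$
V=1+\min\{\log n,\;T^2/\lambda\},\qquad T=\max_k\|x_k\|.
$$

The factor $(\log n)^{O(V)}$ is always at most $n^{O(\log\log n)}$. It is polynomial if $T^2/\lambda=O(\log n/\log\log n)$.

The algorithm uses only averages and squared distances, so we may divide the latter by $\lambda$ and assume $\lambda=1$. Write $J(C)=\Delta_1(\mu_n,C)$ and $J^*=\Delta_1^*(\mu_n)$. We also assume that $1/\epsilon$ is an integer, at least $20$.

The basic operation adds one codeword with a large gain per unit of Kraft sum. By (2), trying all averages of $O(\log n)$ training vectors would do this in time $n^{O(\log n)}$. Quasi-polynomial bounds are also known for the related problem of finding a mode of a kernel density estimate [16]. The next lemma does better by using the optimality of the unknown cell to guide the sampling.

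*Lemma 1:* Let $L_0=O(1)$ be a nonnegative integer. Let $\Lambda$ consist of either all integers or all multiples of $\epsilon$ in $[L_0,\infty)$. Suppose $u_C(x_k)\le U$ for all $k$, where $L_0\le U=O(\log n)$.

In polynomial time multiplied by $(\log n)^{O(V)}\log(2/\delta)$, one can find an average $y$ of training vectors and a length $\ell\in\Lambda$, $\ell\le U$, for which the following holds with probability at least $1-\delta$. If a codebook $C'$ has lengths in $\Lambda$, and numbers $\kappa,G$ satisfy

$$
K(C')\le\kappa\le1,\qquad 1\le G\le J(C)-J(C\cup C')-\epsilon,
$$

then

$$
J\big(C\cup\{(y,\ell)\}\big)\le J(C)-2^{-\ell}G/\kappa. \tag{3}
$$

*Proof:* Define

$$
v_k(y)=u_C(x_k)-\epsilon-\|x_k-y\|^2,\qquad
\rho=\sup_{y\in\mathbb R^d,\ \ell\in\Lambda}\frac{2^\ell}{n}\sum_k\big(v_k(y)-\ell\big)_+ .
$$

For $C',\kappa,G$ as in the statement,

$$
G\le\frac1n\sum_k\big(u_C(x_k)-\epsilon-u_{C'}(x_k)\big)_+
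\le\sum_{(y,\ell)\in C'}\rho\,2^{-\ell}\le\kappa\rho .
$$

We may therefore assume $\rho\ge1$, and it suffices to find a pair whose *score*

$$
2^\ell\big[J(C)-J(C\cup\{(y,\ell)\})\big]=\frac{2^\ell}{n}\sum_k\big(v_k(y)+\epsilon-\ell\big)_+
$$

is at least $\rho$.

A sum of positive parts is a maximum of sums over subsets. By (2), there are thus a set $A$ and a length $\ell^*<U$ such that

$$
n\rho=2^{\ell^*}|A|\,g,\qquad g=\frac1{|A|}\sum_{k\in A}\big(v_k(y_A)-\ell^*\big)>0. \tag{4}
$$

In particular, $V_A\le V'$, where $V'=1+\min\{U,T^2\}=O(V)$. By (2) again, $(y,\ell^*)$ has score at least $\rho$ whenever $\|y-y_A\|^2\le\epsilon$. We must find such a $y$ without knowing $A$.

For any $y$, order the indices by decreasing $v_k(y)$, breaking ties by index, and let $r_k(y)$ be the rank of $k$. We claim that

$$
r_k(y)\le 2^{L_0+2}\,n\rho\,2^{-v_k(y)}. \tag{5}
$$

If $v_k(y)<L_0+1$, this follows from $r_k(y)\le n$ and $\rho\ge1$. Otherwise use $\ell=\lfloor v_k(y)\rfloor-1$ in the definition of $\rho$. Each of the first $r_k(y)$ indices contributes at least one to the sum, which gives (5).

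Average the logarithm of (5) over $A$. By (2), (4), and $\log g\le g$,

$$
\frac1{|A|}\sum_{k\in A}\log\frac{r_k(y)}{|A|}\le L_0+2+\|y-y_A\|^2. \tag{6}
$$

Now draw $s=\lceil2V'/\epsilon\rceil$ indices as follows. The first is uniform on $\{1,\dots,n\}$. If $\hat y_i$ is the average of the first $i$ vectors drawn, the next index is $k$ with probability

$$
\frac1{H_n\,r_k(\hat y_i)},\qquad H_n=\sum_{j=1}^n\frac1j .
$$

Let $Q$ be the law of this sequence, and let $P$ be the law of $s$ independent uniform indices from $A$. The chain rule for relative entropy, together with (6) and (2), gives

$$
D(P\|Q)\le\log n+\sum_{i=1}^{s-1}\Big(\log H_n+L_0+2+\frac{V_A}{i}\Big)
=\log n+O(V\log\log n).
$$

The event $F=\{\|\hat y_s-y_A\|^2\le\epsilon\}$ has $P(F)\ge1/2$ by Markov's inequality. Data processing gives $D(P\|Q)\ge\frac12\log(1/Q(F))-1$, so

$$
Q(F)\ge n^{-2}(\log n)^{-O(V)}.
$$

Repeat the experiment $n^2(\log n)^{O(V)}\log(2/\delta)$ times. Return the pair of highest score among all final averages and all $\ell\in\Lambda\cap[0,U]$. $\square$

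In the prefix model a single short codeword can use much of the Kraft budget. We handle short codewords in advance.

*Lemma 2:* In the prefix model, a randomized polynomial-time procedure returns an integer $L_0=O(1)$ and a possibly empty codebook $C_0$ such that $\kappa=1-K(C_0)$ is either zero or at least $2^{-L_0}/\epsilon$. With probability at least $n^{-O(1)}$, there is a codebook $C'$ with integer lengths at least $L_0$ such that

$$
K(C')\le\kappa,\qquad J(C_0\cup C')\le J^*+3\epsilon. \tag{7}
$$

*Proof:* Fix an optimal codebook and its cells, and let $M=\lceil\log(1/\epsilon)\rceil$. Among the length intervals $(jM,(j+1)M]$, $0\le j<M/\epsilon$, one contains cells of total probability at most $\epsilon/M$. For this $j$ put $L_0=(j+1)M$.

Raise all lengths in that interval to $L_0$, at cost at most $\epsilon$. Also raise to $L_0$ every length at most $jM$ whose cell has probability below $\eta=\epsilon2^{-L_0}/L_0$. By Kraft's inequality there are at most $2^{L_0}$ such codewords, so this too costs at most $\epsilon$.

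Call the remaining codewords of length at most $jM$ *short*, and let $C'$ consist of all the others. The Kraft budget left by the short codewords is a multiple of $2^{-jM}\ge2^{-L_0}/\epsilon$.

The procedure guesses $j$ and an admissible list of short lengths, from $O(1)$ possibilities. For each short codeword it takes as codevector the average of $s=2\lceil\log n\rceil/\epsilon$ uniformly drawn training vectors. With probability at least $\eta^{s2^{L_0}}=n^{-O(1)}$, every draw falls in its intended cell. Conditionally on this, (1) and (2) bound the expected increase in distortion by $\epsilon/2$. The increase is then at most $\epsilon$ with probability at least $1/2$. $\square$

*Proof of Theorem 1:* Both algorithms call Lemma 1 polynomially many times. We take $\delta$ inverse polynomial and assume that all calls succeed.

*Entropy model.* Let $L_0=0$ and $\Lambda=\{0,\epsilon,2\epsilon,\dots\}$. Start with the memorizing codebook and repeat the following step. Insert the pair $(y,\ell)$ supplied by Lemma 1, put $w=2^{-\ell}$, and increase all lengths by a common dyadic rational of $O(\log n)$ bits in the interval $[w\log e,\;w(\log e+\epsilon)]$. Admissibility is preserved because $(1+w)e^{-w}\le1$.

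Stop when the increases total at least $3\lceil\log(\lceil\log n\rceil/\epsilon)\rceil$, and return the best codebook seen. Throughout, we may take $U=\log n+O(\log\log n)$. Since $w\ge2^{-U}$, there are polynomially many steps. At the end, $\sum w\ge\ln(\lceil\log n\rceil/\epsilon)$.

Let $C'$ be an optimal codebook with lengths rounded up to $\Lambda$, and put $G=J(C)-J^*-2\epsilon$. Then $G\le J(C)-J(C\cup C')-\epsilon$. As long as $G\ge\log e+\epsilon$, inequality (3) with $\kappa=1$ shows that a step multiplies $G-\log e-\epsilon$ by at most $1-w\le e^{-w}$. Initially $G\le\lceil\log n\rceil$. Hence some codebook in the sequence has $J(C)\le J^*+\log e+4\epsilon$.

*Prefix model.* Run the following procedure on polynomially many independent outputs of Lemma 2, and return the best result. Every run produces an admissible codebook. To bound the cost, consider a run for which (7) holds.

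If $\kappa=0$, return $C_0$. Otherwise let $\Lambda$ be the integers at least $L_0$, and maintain $C=C_0\cup C_1$. Initially $C_1$ is the memorizing codebook with its lengths increased by $L_0$, so $K(C_1)\le\epsilon\kappa$. Put $G=J(C)-J^*-4\epsilon$. By (7), $G\le J(C)-J(C\cup C')-\epsilon$ at all times. We use two operations.

- To *shift*, add one to every length in $C_1$. This halves $K(C_1)$ and increases $G$ by at most one.
- To *spend* $b$, insert pairs from Lemma 1 into $C_1$ until their Kraft sum reaches $b\kappa$. This adds at most $(b+\epsilon)\kappa$ to $K(C_1)$. By (3), it replaces $G$ by at most $\max\{1,e^{-b}G\}$.

A round consists of a shift followed by spending a fixed rational $b\in[\ln2,\ln2+\epsilon]$. It preserves the bound $K(C_1)\le2(\ln2+2\epsilon)\kappa$ and at least halves $(G-1)_+$. After $\lceil\log((\lceil\log n\rceil+L_0)/\epsilon)\rceil$ rounds we have $G\le1+\epsilon$. One more shift gives

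$$
G\le2+\epsilon,\qquad K(C_1)\le(\ln2+2\epsilon)\kappa .
$$

Finally spend a rational $b\in[1-\ln2-4\epsilon,\;1-\ln2-3\epsilon]$. Then $K(C_1)\le\kappa$, so $C$ is admissible, and

$$
J(C)\le J^*+4\epsilon+2(2+\epsilon)e^{-1+4\epsilon}.
$$

The excess tends to $4/e$ as $\epsilon\to0$. Again $U=\log n+O(\log\log n)$, so there are polynomially many insertions. Adjusting $\epsilon$ completes the proof in both models. $\square$

## IV. OPTIMALITY OF THE CONSTANTS

*Theorem 2 (Converse):* Fix $\epsilon>0$ and either model. There is a positive integer $\lambda$ and a deterministic polynomial-time map from 3SAT formulas to a rational number $\Delta_0$ and training vectors $x_1,\dots,x_n\in\{0,1\}^d$, each with $O(\log n)$ ones, such that

$$
\begin{aligned}
\Delta^*_\lambda(\mu_n)&\le\Delta_0&&\text{if the formula is satisfiable,}\\
\Delta^*_\lambda(\mu_n)&\ge\Delta_0+\lambda(\gamma-\epsilon)&&\text{otherwise.}
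\end{aligned}
$$

We begin with a form of Feige's theorem [12], [13]. Since we need each element to lie in boundedly many sets, we include a proof in the Appendix.

*Lemma 3:* For every $\eta>0$ there is an integer $f$ and a polynomial-time map from 3SAT formulas to a finite set $\mathcal U$, a family $\mathcal S$ of its subsets, and a power of two $t$, with the following properties. Every set has $|\mathcal U|/t$ elements, and every element lies in at most $f$ sets. If the formula is satisfiable, some $t$ sets partition $\mathcal U$. If it is not, then for every $N$,

$$
\text{any $N$ sets cover at most a fraction }1-e^{-N/t}+\eta\text{ of }\mathcal U. \tag{8}
$$

The next lemma produces the two constants.

*Lemma 4:* Suppose every set has $|\mathcal U|/t$ elements and (8) holds. Let $E$ be uniform on $\mathcal U$. Assign to each set a value $\ell(S)$, in $\mathbb Z\cup\{\infty\}$ for the prefix model and in $\mathbb R\cup\{\infty\}$ for the entropy model. Then, for $M>0$,

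$$
\mathbb E\min\Big\{M,\min_{S\ni E}\ell(S)\Big\}+\frac\gamma t\sum_S2^{-\ell(S)}\ge2\gamma-M\eta-r_M,
$$

where $r_M$ depends only on $M$ and the model, and $r_M\to0$ as $M\to\infty$.

*Proof:* Put $\psi(s)=(2/e)2^{-\lfloor s\rfloor}$ in the prefix model and $\psi(s)=2^{-s}$ in the entropy model. In both cases $\psi(s)\ge1$ for $s<0$, and $\int_\ell^\infty\psi=\gamma2^{-\ell}$ for every permitted $\ell$.

Let $\nu(s)=|\{S:\ell(S)\le s\}|/t$. The second term on the left is $\int_{\mathbb R}\psi\nu$. Applying (8) for $s\ge0$ and the union bound for $s<0$ shows that the first term is at least

$$
\int_0^M\big(e^{-\nu(s)}-\eta\big)\,ds-\int_{-\infty}^0\nu(s)\,ds.
$$

Since $e^{-\nu}+\psi\nu\ge\psi(1-\ln\psi)$, the sum of the two terms is at least $\int_0^M\psi(1-\ln\psi)-M\eta$. As $M\to\infty$, this integral tends in the two models to

$$
\frac2e\sum_{j\ge0}2^{-j}\big(2+(j-1)\ln2\big)=\frac8e
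\qquad\text{and}\qquad
\int_0^\infty2^{-s}(1+s\ln2)\,ds=2\log e,
$$

respectively. Each equals $2\gamma$. $\square$

We next need a geometry in which a good cell corresponds to exactly one set. Incidence vectors alone do not enforce this. At a small scale it pays to merge unrelated elements, and at a large scale it pays to use intersections of sets. We will control both effects with an additional noisy binary vector.

For an integer $L\ge1$, put

$$
p=\frac1{2^L+1},\qquad\sigma=\frac{L}{1-2p},\qquad\varphi(a)=2^{-\sigma a^2}+2^{-\sigma(1-a)^2}.
$$

Let $h$ be the binary entropy of $p$. For $y\in\{0,1\}^m$, let $P_y$ be the law obtained by flipping each bit of $y$ independently with probability $p$, and let $\bar y\in\{p,1-p\}^m$ be its mean. Writing $d_H$ for Hamming distance, direct calculation gives

$$
\begin{gathered}
\sigma\|z-\bar y\|^2=\sigma p^2m+L\,d_H(z,y),\qquad
P_y(z)=\frac{2^{-\sigma\|z-\bar y\|^2}}{\varphi(p)^m},\\
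\log\varphi(p)=h-\sigma p(1-p).
\end{gathered}\tag{9}
$$

*Lemma 5:* For $a\in\mathbb R^m$ and $Z\sim P_y$, let $\xi=\sigma\|Z-a\|^2-\sigma\|Z-\bar y\|^2$.

i) The maximum of $\varphi$ is attained exactly at $p$ and $1-p$, and $\mathbb E\,2^{-\xi}\le1$.

ii) Given $\eta>0$, if $L$ is sufficiently large, then $\mathbb E\,2^{-\lfloor\xi+\eta\rfloor}\le1+\eta$ for all $m,y,a$.

iii) There is $c=c(L)\in(0,p/24]$ such that, for all $a$ and all $y,y'$ with $d_H(y,y')\ge pm$,

$$
\sum_{z:\ d_H(z,y),\,d_H(z,y')\le(p+c)m}2^{-\sigma\|z-a\|^2}\le\varphi(p)^m\,2^{-cm}.
$$

Part i) is a form of the Kearns–Saul inequality [17]. Part ii) prevents a quantizer from imitating fractional lengths by moving its codevectors. Part iii) penalizes intersections.

*Proof:* i) With $r=(a-1/2)^2$,

$$
\ln\varphi(a)=\text{const}-\sigma r\ln2+\ln\cosh(\sigma\sqrt r\ln2).
$$

This is strictly concave in $r$, because $\tanh(x)/x$ decreases for $x>0$. Also $\varphi'(p)=0$. Hence the maximizers are $p$ and $1-p$, and $\varphi$ increases on $(-\infty,p]$. By (9),

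$$
\mathbb E\,2^{-\xi}=\prod_{i=1}^m\frac{\varphi(a_i)}{\varphi(p)}\le1. \tag{10}
$$

ii) If the product in (10) is at most $1/2$, use $2^{-\lfloor\xi+\eta\rfloor}\le2^{1-\xi}$. Suppose that it exceeds $1/2$, so that each factor does too.

Let $\bar y'$ be a point of $\{p,1-p\}^m$ nearest to $a$, and put $v=a-\bar y'$. If $a_i\le1/2$, then $1/2\le\varphi(p)/2<\varphi(a_i)\le2^{1-\sigma a_i^2}$. Thus $|v_i|\le p+\sqrt{2/\sigma}\le2/\sqrt\sigma$ for large $L$. The case $a_i>1/2$ is symmetric.

Choose $R\ge1$ with $2^{2-R\eta}\le\eta$, and write $\mathbb E'$ for expectation under $P_{y'}$. A centered Bernoulli variable of parameter $p$ or $1-p$ has natural log moment generating function at most $ps^2e^{|s|}/2$ at $s$. Therefore, for $0\le r\le R$,

$$
\mathbb E'\,2^{2r\sigma\langle v,Z-\bar y'\rangle}\le2^{\tau\sigma\|v\|^2},\qquad\tau=2pR^2\sigma e^{4R\sqrt\sigma}. \tag{11}
$$

Since $p\le2^{-L}$ and $\sigma\le3L$, we have $\tau\le1/2$ for large $L$.

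Put $\zeta=\sigma\|v\|^2-2\sigma\langle v,Z-\bar y'\rangle$. By (9), $\xi-\zeta=L(d_H(Z,y')-d_H(Z,y))$ is an integer, and $2^{-(\xi-\zeta)}=P_{y'}(Z)/P_y(Z)$. Using (11) with $r=1$,

$$
1/2<\mathbb E\,2^{-\xi}=\mathbb E'\,2^{-\zeta}\le2^{-\sigma\|v\|^2/2}.
$$

Hence $\sigma\|v\|^2\le2$, and (11) with $r=R$ gives $\mathbb E'\,2^{-R\zeta}\le2$. For every real $x$ we have $2^{-\lfloor x\rfloor}\le1+2^{1-Rx}$. Consequently

$$
\mathbb E\,2^{-\lfloor\xi+\eta\rfloor}=\mathbb E'\,2^{-\lfloor\zeta+\eta\rfloor}\le1+2^{2-R\eta}\le1+\eta .
$$

iii) Put $p_1=11p/12$. We first show that, for some $s\in(0,1]$,

$$
2^{-\sigma a^2}+2^{-s-\sigma(1-a)^2}\le\varphi(p)\,2^{-p_1s}\qquad\text{for all }a\in\mathbb R. \tag{12}
$$

The function $\pi(a)=2^{-\sigma(1-a)^2}/\varphi(a)$ is continuous and increasing, with $\pi(p)=p$. Choose $a_0<p$ with $\pi(a_0)>p_1$. For $a\le a_0$, the left side of (12) is at most $\varphi(a_0)<\varphi(p)$. For $a\ge a_0$, it is at most $\varphi(p)[1-\pi(a_0)(1-2^{-s})]$. Both bounds imply (12) when $s$ is small.

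Set $c=sp/24$ and $\alpha=d_H(y,y')/m\ge p$. Multiply each term of the sum in iii) by

$$
2^{s[(p+c)m-(d_H(z,y)+d_H(z,y'))/2]}\ge1,
$$

and extend the sum to all $z$. It now factors over coordinates. A coordinate where $y$ and $y'$ differ contributes at most $\varphi(p)2^{-s/2}$, and the others are bounded by (12). The sum is thus at most $\varphi(p)^m2^{sm[p+c-\alpha/2-(1-\alpha)p_1]}$. Since $1/2-p_1\ge1/6$, the bracket is at most $c+p/12-p/6\le-p/24$. $\square$

*Proof of Theorem 2:* Choose $M$ and then $\eta$ so that $r_M+(M+3)\eta\le\epsilon/2$. Take $f$ and the set system from Lemma 3, $L$ from Lemma 5 ii), and $c$ from Lemma 5 iii). Put $\delta=c/(4f)$, which is at most $h/4$.

Let $m$ be a sufficiently large constant multiple of $\lceil\log(2|\mathcal U|)\rceil$. In particular, we require $M+\log t\le\delta m/4$. Choose an integer $\omega$ with

$$
(h+2\delta)m\le\omega\le(h+3\delta)m .
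$$

Terms written $o(1)$ tend to zero as $m\to\infty$, uniformly over set systems and codebooks.

*1) The source.* Let $E$ be uniform on $\mathcal U$, let $Z$ be uniform on $\{0,1\}^m$, and let $W$ be binomial with parameters $m,p$, all independent. Given these, draw $Y_S$, $S\in\mathcal S$, independently and uniformly from the Hamming sphere of radius $W$ about $Z$.

Each $Y_S$ is uniform on $\{0,1\}^m$, and given $Y_S=y$ the law of $Z$ is $P_y$. Moreover, $E$ is independent of $(Z,W,(Y_S)_S)$.

Let $e_{S,y}$, for $S\in\mathcal S$ and $y\in\{0,1\}^m$, be orthonormal vectors, and define

$$
X=\Big(\sqrt\sigma\,Z,\ \sqrt\omega\sum_{S\ni E}e_{S,Y_S}\Big).
$$

Call the coordinates $(S,Y_S)$ with $S\ni E$ *active*, and let $f_E\le f$ be their number. We analyze $X$ with Lagrange multiplier one.

This source can be put in the stated form. Each $\binom mw$ divides $\operatorname{lcm}(1,\dots,m)=2^{O(m)}$. Hence all probabilities of $X$ are multiples of $1/n$, where

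$$
n=|\mathcal U|\,2^m(2^L+1)^m\operatorname{lcm}(1,\dots,m)^f=|\mathcal U|^{O(1)}.
$$

Thus the law of $X$ is an empirical distribution that can be listed in polynomial time. To obtain binary vectors, take $\lambda=2^L-1$. In place of the square-root factors, repeat each bit of $Z$ exactly $\lambda\sigma=L(2^L+1)$ times and each remaining bit $\lambda\omega$ times. This is a linear embedding that multiplies squared distances by $\lambda$. It therefore multiplies the optimal cost by $\lambda$ when the multiplier is changed to $\lambda$. Each vector has $O(m)=O(\log n)$ ones.

*2) Satisfiable formulas.* Define

$$
B=m+\log t+\omega(f_E-1)+\sigma p^2m+LW,\qquad\Delta_0=\lambda\,\mathbb EB .
$$

Suppose that $t$ sets partition $\mathcal U$. For each of these sets $S$ and each $y$, use the codevector $(\sqrt\sigma\,\bar y,\sqrt\omega\,e_{S,y})$ with integer length $m+\log t$. The Kraft sum is one. By (9), encoding $X$ with the set containing $E$ and with $y=Y_S$ costs exactly $B$. This proves the first assertion.

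From now on assume (8), and fix an admissible codebook $C$. We must show that $\mathbb E[u_C(X)-B]\ge\gamma-\epsilon$.

*3) Labeling the codewords.* Projecting codevectors onto the convex hull of the support cannot increase the cost. We may thus write each codevector as $(\sqrt\sigma\,a,\sqrt\omega\,b)$, with $b_i\ge0$ and $\sum_ib_i\le f$. If its length is $\ell$, the cost of encoding $X$ with it, minus $B$, is

$$
\Gamma=\ell-m-\log t+\xi+\omega(1-g), \tag{13}
$$

where

$$
\xi=\sigma\|Z-a\|^2-\sigma p^2m-LW,\qquad g=2\sum_{i\text{ active}}b_i-\|b\|^2 .
$$

On the event $Y_S=y$, this $\xi$ agrees with that of Lemma 5.

Fix a coordinate maximizing $b_i$, and call it the *label* of the codeword. Call $i$ *heavy* if $b_i\ge m^{-2}$. There are at most $fm^2$ heavy coordinates. Let $I$ be the random set of heavy active coordinates. The codeword is *proper* for an outcome if $I$ consists of its label alone.

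Since $2b_i-b_i^2\le1$, we always have

$$
g\le|I|+2f/m^2. \tag{14}
$$

If $I=\{i\}$ and $i$ is not the label, then $\|b\|^2\ge2b_i^2$, and so

$$
g\le1/2+2f/m^2. \tag{15}
$$

The error $2f/m^2$ contributes only $o(1)$ to (13).

*4) Improper codewords are almost never useful.* Choose a constant $\delta_1\in(0,\min\{c,\delta/L\}]$ so small that, for large $m$,

$$
\binom mw\ge2^{(h-\delta)m}\qquad\text{whenever }|w-pm|\le\delta_1m.
$$

Call an outcome *typical* if $|W-pm|\le\delta_1m$ and $d_H(Y_S,Y_{S'})\ge pm$ for all distinct $S,S'\ni E$. Given such a value of $W$, each of these distances has mean $2W(1-W/m)\ge1.2\,pm$. Hoeffding's inequalities for binomial and hypergeometric variables, with a union bound over at most $f^2$ pairs, show that atypical outcomes have probability $2^{-\Omega(m)}$.

Fix a codeword and a set $I_0$ of $j\le f$ heavy coordinates. Given $E$, $Z$, and a typical value of $W$, the probability that all of $I_0$ is active is at most $2^{-j(h-\delta)m}$. On typical outcomes we also have $\sigma p^2m+LW\le\sigma p(1-p)m+\delta m$. Summing over $Z$, and using (9) and Lemma 5 i), gives

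$$
\mathbb E\big[2^{m-\xi};\ \text{typical},\ I=I_0\big]\le2^{(h+\delta)m-j(h-\delta)m}. \tag{16}
$$

If $j\ge2$, the event in (16) confines $Z$ to within distance $(p+c)m$ of two fixed words that are at least $pm$ apart. Lemma 5 iii) then supplies an additional factor $2^{-cm}$.

Now include the factor $2^{\omega(g-1)}$, using (14) and (15). Apart from $o(1)$, the resulting exponents in the three improper cases are at most

$$
\begin{array}{ll}
-\omega+(h+\delta)m\le-\delta m, & j=0,\\[2pt]
-\omega/2+2\delta m\le-\delta m, & j=1,\ I_0\text{ not the label},\\[2pt]
(4j-2)\delta m-cm\le-\delta m, & 2\le j\le f.
\end{array}
$$

There are at most $(1+fm^2)^f$ choices of $I_0$. Hence, for large $m$,

$$
\mathbb E\big[2^{-\Gamma};\ \text{typical, improper}\big]\le2^{-\ell}\,t\,2^{-\delta m/2}.
$$

Call an outcome *exceptional* if it is atypical or some improper codeword has $\Gamma\le M$. By Markov's inequality and Kraft's inequality,

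$$
\mathbb P\{\text{exceptional}\}\le2^{-\Omega(m)}+2^M\,t\,2^{-\delta m/2}=2^{-\Omega(m)}. \tag{17}
$$

*5) Proper codewords define a cover.* Give each codeword the random effective length

$$
\tilde\ell=\ell-m-\log t+\begin{cases}\lfloor\xi+\eta\rfloor&\text{in the prefix model,}\\ \xi&\text{in the entropy model.}\end{cases}
$$

Let $\ell(S)$ be the least effective length among codewords labeled $(S,Y_S)$, or $\infty$ if there is none. These values do not depend on $E$, and the finite ones are integers in the prefix model.

For a codeword labeled $(S,y)$, the event $Y_S=y$ has probability $2^{-m}$. Parts i) and ii) of Lemma 5 therefore give

$$
\mathbb E\,\frac1t\sum_S2^{-\ell(S)}\le(1+\eta)K(C)\le1+\eta .
$$

Put $\Phi=\min\{M,\min_{S\ni E}\ell(S)\}$. Apply Lemma 4 conditionally on $(Z,W,(Y_S)_S)$ and average. We obtain

$$
\mathbb E\Phi\ge2\gamma-\gamma(1+\eta)-M\eta-r_M. \tag{18}
$$

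By (13) and (14), a proper codeword has $\Gamma\ge\tilde\ell-\eta-o(1)\ge\Phi-\eta-o(1)$. On a nonexceptional outcome, every improper codeword has $\Gamma>M\ge\Phi$. Thus on such outcomes

$$
u_C(X)-B\ge\Phi-\eta-o(1).
$$

On exceptional outcomes, $u_C(X)-B\ge-B\ge\Phi-O(m)$. Combining these bounds with (17) and (18) yields

$$
\mathbb E[u_C(X)-B]\ge\gamma-(M+3)\eta-r_M-o(1)\ge\gamma-\epsilon .
$$

This proves the second assertion. $\square$

## V. CONNECTION WITH TEST PERFORMANCE AND DISTORTION CONSTRAINTS

We now return to the learning problem of [1]. A learner is given $T$, $\lambda$, and independent samples from an unknown $\mu$ supported on the ball of radius $T$ about the origin. It must output an admissible codebook. Put $\beta=T^2/\lambda$, and assume $\beta\ge2$ by enlarging $T$ if necessary.

*Corollary 1:* Fix $\epsilon>0$ and either model.

i) A learner using $d^{O(1)}2^{O(\beta\log\beta)}$ arithmetic operations achieves, with probability at least $2/3$,

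$$
\Delta_\lambda(\mu,C)\le\Delta_\lambda^*(\mu)+\lambda(\gamma+\epsilon).
$$

ii) Assume the randomized exponential time hypothesis [18]: 3SAT on $N$ variables has no bounded-error algorithm with time $2^{o(N)}$. Then, for some $c_0>0$, no learner running in time $d^{O(1)}2^{2^{c_0\beta}}$ achieves this guarantee with $\gamma-\epsilon$ in place of $\gamma+\epsilon$. This holds even for sources supported on binary vectors.

*Proof:* i) Let $\mathcal Q$ be the class of admissible codebooks with codevectors in the ball and lengths at most $5\beta$, and put $N_0=\lfloor2^{5\beta}\rfloor$. Linder [1, Lemmas 3 and 4, eq. (12), and Sec. V] proved that $\mathcal Q$ contains an optimal codebook for $\mu$, and that

$$
\mathbb E\sup_{C\in\mathcal Q}\big|\Delta_\lambda(\mu_n,C)-\Delta_\lambda(\mu,C)\big|\le c_1T^2\sqrt{\frac{N_0(d+1)\ln(N_0(d+1))}{n}}
$$

for an absolute constant $c_1$. With $n=d^2\,2^{O(\beta)}$, the supremum is at most $\lambda\epsilon$ with probability at least $0.9$.

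Run the algorithm of Theorem 1, and keep its output or the codebook $\{(0,0)\}$, whichever has smaller training cost. That cost is at most $T^2$, so some length is at most $\beta$. All codevectors lie in the ball. Codewords longer than $5\beta$ are therefore never used on the ball, and deleting them gives a member of $\mathcal Q$. With probability at least $0.8$, its excess test cost is at most $\lambda(\gamma+3\epsilon)$. Replace $\epsilon$ by $\epsilon/3$.

The number of operations is $(nd)^{O(1)}(\beta+\log d)^{O(\beta)}$. The last factor is $2^{O(\beta\log\beta)}$ if $\log d\le\beta^2$, and $d^{O(1)}$ otherwise.

ii) Apply Theorem 2, with accuracy $\epsilon/2$, to a formula on $N$ variables. Run the learner on the resulting distribution $\mu_n$ and evaluate its output. This decides the formula. Here $n,d=N^{O(1)}$ and $\beta=O(\log N)$, so a sufficiently small $c_0$ would give total time $2^{O(\sqrt N)}$. $\square$

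Because the loss in Theorem 1 is proportional to $\lambda$, it can be paid entirely in rate. Let $\hat R(D)$ be the least rate at which time sharing among quantizers achieves training distortion at most $D$.

*Corollary 2:* Fix $\epsilon>0$ and either model. Given $D\ge0$, a randomized algorithm finds, with probability at least $2/3$, a time-shared pair of quantizers with training distortion at most $D$ and rate at most $\hat R(D)+\gamma+\epsilon$. Its time is $n^{O(\log\log n)}$ times a polynomial in the input length. The same task with $\gamma-\epsilon$ is NP-hard.

*Proof:* We may assume that the training vectors are not all equal. Let $s$ be their least nonzero squared distance, and put $\lambda_0=s/(2n\lceil\log n\rceil)$.

A cell containing two distinct vectors causes distortion at least $s/(2n)$. By (1), lossless reproduction is therefore optimal for $\lambda\le\lambda_0$, and a Shannon code has cost within $\lambda$ of the optimum. For $\lambda\ge T^2$, the codebook $\{(0,0)\}$ also has cost within $\lambda$ of the optimum.

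Between these values, apply Theorem 1 on a geometric grid of ratio $1+\epsilon/(\lceil\log n\rceil+3)$, repeating runs to reduce the failure probability. The grid has polynomially many points. For $\epsilon\le1$, each output has rate at most $\lceil\log n\rceil+3$ by (1). Using an output up to the next grid point thus adds at most $\lambda\epsilon$ to its cost.

We obtain a finite family whose best member has cost at most $\Delta^*_\lambda(\mu_n)+\lambda(\gamma+2\epsilon)$ for every $\lambda>0$. By linear programming duality, a mixture of two members has distortion at most $D$ and rate at most $\hat R(D)+\gamma+2\epsilon$. Replace $\epsilon$ by $\epsilon/2$.

For hardness, use Theorem 2 with accuracy $\epsilon/2$, and put $R_0=m+\log t$ and $D=\Delta_0-\lambda R_0$. Then $\hat R(D)\le R_0$ for satisfiable formulas, while $\hat R(D)\ge R_0+\gamma-\epsilon/2$ otherwise. $\square$

## APPENDIX

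*Proof of Lemma 3:* We use the following standard consequence of the PCP theorem [19] and parallel repetition [20], in the regular form given by [12]. For every $\delta>0$, a 3SAT formula can be mapped in polynomial time to a biregular bipartite graph with sides $\mathcal A,\mathcal B$, alphabets $\Sigma,\Sigma'$ whose sizes depend only on $\delta$, and maps $\pi_{ab}:\Sigma\to\Sigma'$ on the edges. A labeling of the vertices satisfies an edge $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\delta$.

Fix an integer $r$. The elements of $\mathcal U$ are the tuples $(b,a_1,\dots,a_r,\chi)$, where $b\in\mathcal B$, each $a_i$ is a neighbor of $b$, and $\chi:\Sigma'\to\{1,\dots,r\}$. For $a\in\mathcal A$ and $\alpha\in\Sigma$, the set $S_{a,\alpha}$ contains this element if $a$ is adjacent to $b$ and

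$$
a_{\chi(\pi_{ab}(\alpha))}=a.
$$

Every element lies in at most $r|\Sigma|$ sets. By biregularity, each set has relative size $1/t$, where $t=|\mathcal A|$. If a labeling satisfies every edge, the $t$ corresponding sets partition $\mathcal U$.

Suppose the formula is unsatisfiable, and choose $N=xt$ sets. We may assume $x\le\ln(1/\eta)$, since otherwise (8) is trivial. Let $F_a\subset\Sigma$ be the list of labels chosen at $a$. These lists have mean size $x$. For a uniform element and a constant $k$, the probability that some $|F_{a_i}|$ exceeds $k$ is at most $rx/k$.

For $i\ne j$, consider the event that $F_{a_i}$ and $F_{a_j}$ both have size at most $k$ and their projections to $b$ intersect. Its probability is at most $k^2\delta$. To see this, label each $a$ uniformly from its list. Label each $b$ by projecting an independently drawn label from the list of a random neighbor. Use arbitrary labels where lists are empty. The expected fraction of satisfied edges is at least $k^{-2}$ times the probability of the event.

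Thus, except with probability $rx/k+r^2k^2\delta$, the $r$ projected lists are disjoint. In that case, the probability over $\chi$ that the element is uncovered is at least $(1-1/r)^{\sum_i|F_{a_i}|}$. By Jensen's inequality, the uncovered fraction is at least

$$
(1-1/r)^{rx}-rx/k-r^2k^2\delta .
$$

Choosing $r$, then $k$, then $\delta$ makes this at least $e^{-x}-\eta$ throughout the range of $x$.

It remains to make $t$ a power of two. Let $t'$ be the least power of two with $t'\ge t/\eta$. Take $j=\lfloor t'/t\rfloor$ disjoint copies of the system, and add $t'-jt$ disjoint sets of the same size on new elements. An exact cover extends to an exact cover by $t'$ sets. In the unsatisfiable case, concavity shows that $N$ sets cover a fraction at most

$$
\frac{jt}{t'}\big(1-e^{-N/(jt)}+\eta\big)+\eta\le1-e^{-N/t'}+2\eta .
$$

Replacing $\eta$ by $\eta/2$ finishes the proof. $\square$
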